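\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\spnewtheorem{assump}{Assumption}{\bfseries}{\itshape}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Zero-Order Projection-Free Optimization on the Simplex in
$\tilde\Theta(\sqrt{MM_2}/\eps)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zero-Order Optimization on the Simplex in Few Rounds}
\institute{}
\maketitle

\begin{abstract}
Consider a non-smooth convex stochastic problem on the $d$-dimensional simplex, with Lipschitz constants $M$ in the $l_1$-norm and $M_2$ in the $l_2$-norm. The estimates stated for the Zero-Order Stochastic Conditional Gradient Sliding method are $M_2^2\eps^{-2}\ln d$ function values and $d^{1/4}\sqrt{MM_2}/\eps$ iterations. In high dimension the second number exceeds the first. We ask how many sequential rounds are really needed with so few function values. Up to logarithms, the answer in high dimension is $\min\{\sqrt{MM_2}/\eps,\,M^2/\eps^2\}$: the factor $d^{1/4}$ can be deleted, and the geometric mean of the two constants is exactly right. The upper bound is attained by a projection-free method that uses $\OO(M_2^2\eps^{-2}\ln d)$ noisy function values and as many linear minimizations. It smooths each coordinate according to the largest weight that this coordinate has carried. The lower bound holds for all randomized methods, even with exact function values.
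\end{abstract}

\section{Introduction}
Randomized smoothing is the standard way to parallelize non-smooth convex optimization. Duchi, Bartlett and Wainwright \cite{DBW} showed that an accelerated method applied to a smoothed objective needs about $d^{1/4}/\eps$ sequential rounds of queries. Gasnikov et al.\ \cite{Gas} carried this scheme over to function values and to $l_p$ geometry. Lobanov et al.\ \cite{Lob} combined it with conditional gradient sliding \cite{LZ}. Their method, ZO-SCGS, accesses the feasible set only through a linear minimization oracle (LMO).

The simplex is the case in which these gradient-free estimates look most attractive. For it, \cite[Theorem 1]{Lob} states
\begin{equation}\label{eq:old}
N=\OO\Big(\frac{d^{1/4}\sqrt{MM_2}}{\eps}\Big)\ \text{iterations},\qquad
T=\OO\Big(\frac{M_2^2\ln d}{\eps^2}\Big)\ \text{oracle calls},
\end{equation}
and the number of LMO calls is $\sim\sqrt d\,\eps^{-2}$. However, every iteration calls the oracle, so $T\ge N$. The second estimate ignores the rounding of batch sizes and needs a restriction on $d$, which is explicit in \cite{Gas}. Thus the logarithmic dependence is lost just when the dimension is large. Smoothing in all directions cannot avoid this, since Euclidean Lipschitz continuity permits a perturbation of only $\eps/(M_2\sqrt d)$ per coordinate. How many rounds does a method need if it really makes only $\OO(M_2^2\eps^{-2}\ln d)$ oracle calls?

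We show that in high dimension the answer is the first formula in \eqref{eq:old} without the factor $d^{1/4}$, up to logarithms, as long as this is below the mirror descent bound $M^2/\eps^2$.

\subsection{Our Contributions}
\begin{itemize}
\item[$\bullet$] We give a projection-free method with $\tilde\OO(\min\{\sqrt{MM_2}/\eps,M^2/\eps^2\})$ rounds and $\OO(M_2^2\eps^{-2}\ln d)$ function values and LMO calls, in every dimension (Theorem~\ref{th:up}). It works with a stochastic two-point oracle and tolerates adversarial noise of order $\eps^2/(M_2\sqrt d)$. For $M\ll M_2$, the bound on rounds appears to be new even for exact subgradients.
\item[$\bullet$] We prove a lower bound on rounds that matches in high dimension, up to logarithms, for every ratio $M_2/M$ (Theorem~\ref{th:low}). Standard arguments show that the other two estimates are nearly optimal as well, so one method attains all three.
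\end{itemize}

\subsection{Paper Organization}
Section~\ref{s:rel} reviews earlier work and Section~\ref{s:set} fixes the model. Section~\ref{s:main} contains the method and both theorems. Section~\ref{s:dis} compares them with known estimates, and Section~\ref{s:con} concludes. The theorems are proved in Appendices~\ref{a:up} and~\ref{a:low}.

\section{Related Works}\label{s:rel}
\textbf{Parallel methods.}\; In Euclidean geometry, Bubeck et al.\ \cite{BJLLS} obtained $\tilde\OO(d^{1/3}\eps^{-2/3})$ rounds. Carmon et al.\ \cite{Resque} reached this depth with nearly optimal work by reweighting Gaussian samples, so that one batch serves a whole neighbourhood. We borrow this idea. Later developments, including $l_p$ geometries, are in \cite{JST,NSB}. All these estimates are polynomial in $d$. Lower bounds go back to Nemirovski \cite{Nem} and rest on chains of random vectors that are revealed one per round. Ours follows this pattern, with a constraint that plays the role of the wall function in \cite{BJLLS}. For the $l_1$ setup, Diakonikolas and Guzm\'an \cite{DG} proved a lower bound of $\Omega(\eps^{-2/3})$ rounds.

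\smallskip\noindent
\textbf{Mismatched norms.}\; It was recently shown that $\tilde\OO(M_2/\eps)$ exact first-order queries suffice on the $l_1$-ball \cite{BGMM,MG,Log}. These are the closest results without a power of $d$. They work with models built from individual subgradients. Estimating each subgradient to accuracy $\eps$ from stochastic function values would take about $\eps^{-3}$ calls in total. We do not use these methods.

\smallskip\noindent
\textbf{Gradient-free and projection-free methods.}\; Two-point mirror descent is analysed in \cite{DJWW,Sha}, and we use the estimator of Shamir \cite{Sha}. With subgradients available outside the feasible set, $\OO(\eps^{-2})$ LMO calls suffice \cite{Moles,AN}, which matches the bound of Lan \cite{Lan}. Those methods take $\sim\eps^{-2}$ sequential steps. Our treatment of the constraint follows Asgari and Neely \cite{AN}.

\section{Setup}\label{s:set}
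Let $d\ge2$, $S=\{x\in\R^d_+:\|x\|_1=1\}$ and $S_r=S+B_2^d(r)$. Given a convex compact set $Q\subseteq S$, a point $x_0\in Q$ and an accuracy $\eps$, we consider
\begin{equation}\label{eq:prob}
f^*=\min_{x\in Q}\big[f(x):=\E_\xi f(x,\xi)\big].
\end{equation}
The set $Q$ is given by an LMO. Other sets are treated in Remark~\ref{r:gen}.

\begin{definition}[Oracle and rounds]
An oracle call returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$, where $\delta$ is a fixed unknown function. Each independent sample $\xi$ is used at one pair of points. A round is a batch of calls whose points are all chosen before any of its answers is seen.
\end{definition}

\subsection{Assumptions}
The following conditions are imposed on $S_{\eps/(2M_2)}$. For $Q=S$ this is the neighbourhood used in \cite{Lob}.

\begin{assump}[Lipschitz samples]\label{as:1}
The function $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz in the $l_2$-norm, and $\E M_2(\xi)^2\le M_2^2$.
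\end{assump}
\begin{assump}[Convex objective]\label{as:2}
The function $f$ is convex and $M$-Lipschitz in the $l_1$-norm.
\end{assump}
\begin{assump}[Bounded noise]\label{as:3}
$|\delta(x)|\le\Delta$.
\end{assump}
Since $\|\cdot\|_2\le\|\cdot\|_1$, we may assume $M\le M_2$. We also take $0<\eps\le M$.

\subsection{Notation}
The product $\odot$ and scalar functions of vectors act coordinatewise, and $\propto$ means normalization to $S$. We write $\KL(x\|y)=\sum_ix_i\ln(x_i/y_i)$, and $x_*$ is a solution of \eqref{eq:prob}. Put
\[
\G=\{g:\|g\|_\infty\le M,\ \|g\|_2\le M_2\},\qquad \|x\|_\G=\max_{g\in\G}\ip gx .
\]
In the analysis we extend $f$ to $\R^d$ as the supremum of its tangent planes at interior points of its domain. All subgradients of the extension lie in $\G$. Throughout,
\[
\alpha=\frac{\eps}{120},\quad \gamma=\frac{\alpha}{M_2},\quad
\ell=\ln\frac M\alpha,\quad L=\ln(2d),\quad
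\eta=\frac{\alpha}{M_2^2},\quad \bar A=\frac{L}{\eta\alpha}.
\]

\section{Main Result}\label{s:main}
We first explain the idea informally. We then describe the smoothing and the gradient estimator, and finally state the method and the two theorems.

\subsection{Adaptive smoothing intuition}
Run entropic mirror descent with iterates $y$, taking gradients at their running average $x$, as in \cite{NS,Cut}. The average moves predictably. Suppose that a round adds a fraction $h$ to the number of steps made so far, and that $\sqrt y$ moves by at most $\theta$ in the $l_2$-norm during the round. Then $x$ stays within about $h\theta$ of the path predicted by freezing $y$, when coordinate $i$ is measured in units of $\sqrt{y_i}$. If coordinate $i$ is smoothed at the scale $\sigma_i\approx h\theta\sqrt{y_i}$, we can query along the predicted path in advance and correct the answers by reweighting. We aim at $h\approx\theta^2\approx1/N$.

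Coordinates of weight below $a=(\eps/(M_2\theta))^2$ need no correction, because they move little in the $l_2$-norm. Switching on the smoothing of the other coordinates changes the objective by about
\[
M\|\sigma\|_1\approx M\theta^3/\sqrt a=MM_2\theta^4/\eps .
\]
This equals $\eps$ when $N\approx\sqrt{MM_2}/\eps$.

Two things could go wrong, and the method makes each of them decrease a potential. First, too many coordinates could become heavy in turn. We keep a capacity $u_i\ge y_i$, and halve $y_i$ whenever $u_i$ has to be doubled. This is related in spirit to the negative regret terms of \cite{Corral}. Second, $y$ could move too fast and end many rounds early. After each round we therefore go back to the midpoint of its first and last states, as in the Krasnosel'skii--Mann iteration or Lookahead \cite{Look}.

\subsection{Smooth approximation}
Let $\tilde e$ be uniform in $B_2^d(1)$, let $Z\sim\mathcal N(0,I_d)$, and let $\sigma\in\R^d_+$. Define
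\[
f_\gamma(x)=\E f(x+\gamma\tilde e),\qquad F_\sigma(x)=\E f_\gamma(x+\sigma\odot Z).
\]
\begin{lemma}\label{l:F}
The function $F_\sigma$ is convex and differentiable, and $\nabla F_\sigma\in\G$. Moreover,
\[
f\le F_\sigma\le f+M_2(\gamma+\|\sigma\|_2),\qquad
|F_\sigma-F_{\sigma'}|\le M\|\sigma-\sigma'\|_1 .
\]
\end{lemma}
\begin{proof}
Averaging over a ball makes a Lipschitz function differentiable. Averaging also preserves convexity and keeps gradients in $\G$. The inequality $f\le F_\sigma$ is Jensen's. The others follow from $\E\|\sigma\odot Z\|_2\le\|\sigma\|_2$ and $\E|Z_i|\le1$.\qed
\end{proof}

\subsection{Gradient via reweighted $l_2$ randomization}
For $e$ uniform on the unit sphere, let
\[
g(z,\xi,e)=\frac d{2\gamma}\big(f_\delta(z+\gamma e,\xi)-f_\delta(z-\gamma e,\xi)\big)e .
\]
We need a coordinatewise form of the estimate in \cite{Sha}.

\begin{lemma}\label{l:g}
If $z\in S_\gamma$ and $\Delta\le\alpha\gamma/\sqrt d$, then $\|\E g-\nabla f_\gamma(z)\|_\infty\le\alpha$, and $\E g_i^2\le9M_2^2$ for all $i$.
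\end{lemma}
\begin{proof}
First let $\delta=0$. Then $\E g=\nabla f_\gamma(z)$ by the divergence theorem. For fixed $\xi$ we have $g=d\,\phi(e)e$, where $\phi$ is odd and $M_2(\xi)$-Lipschitz. The Poincar\'e inequality on the sphere, $\operatorname{Var}\phi\le\E\|\nabla\phi\|_2^2/(d-1)$, applied to $\phi$ and then to $\phi^2$, gives $\E_e\phi^4\le5M_2(\xi)^4/(d-1)^2$. Since $\E e_i^4\le3/d^2$, the Cauchy--Schwarz inequality gives $\E g_i^2\le8M_2^2$. The noise changes $g_i$ by at most $d\Delta|e_i|/\gamma$, whose $L^2$-norm is at most $\alpha\le M_2/120$.\qed
\end{proof}

For $\bar x\in S$, draw $Z,\xi,e$ independently and put
\begin{equation}\label{eq:ghat}
\hat g=\begin{cases}g(\bar x+\sigma\odot Z,\xi,e),&\|\sigma\odot Z\|_2\le\gamma,\\
0,&\text{otherwise.}\end{cases}
\end{equation}
Only points of $S_{2\gamma}$ are queried. Let $\omega(\zeta,Z)=\exp(\ip\zeta Z-\|\zeta\|_2^2/2)$.

\begin{lemma}\label{l:w}
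Let $\Delta\le\alpha\gamma/\sqrt d$, $\|\sigma\|_2\le\gamma/(4\sqrt\ell)$ and $\|\zeta\|_2\le1$. Then
\[
\big\|\E[\omega(\zeta,Z)\hat g]-\nabla F_\sigma(\bar x+\sigma\odot\zeta)\big\|_\infty\le2\alpha,
\qquad \E\big[\omega(\zeta,Z)^2\hat g_i^2\big]\le25M_2^2 .
\]
\end{lemma}
\begin{proof}
The weight $\omega$ is the density of $\mathcal N(\zeta,I)$ with respect to $\mathcal N(0,I)$. By Lemma~\ref{l:g}, the bias is therefore at most $\alpha+M\,\PP(\|\sigma\odot(Z+\zeta)\|_2>\gamma)$. As a function of $Z$, this norm is $\|\sigma\|_2$-Lipschitz and has mean at most $2\|\sigma\|_2$. Gaussian concentration bounds the probability by $\exp(-(4\sqrt\ell-2)^2/2)\le\alpha/M$. The second claim follows from Lemma~\ref{l:g} and $\E\omega^2=\exp\|\zeta\|_2^2\le25/9$.\qed
\end{proof}

\subsection{Zero-Order Adaptive Smoothing Method}
We use one of two parameter choices:
\begin{equation}\label{eq:par}
\text{(I)}\quad\theta^2=\frac{\alpha}{5\sqrt{MM_2}},\ \ a=\frac{\gamma^2}{\theta^2};
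\qquad\qquad
\text{(II)}\quad\theta=\frac\alpha M,\ \ a=1 .
\end{equation}
We take (I) if it satisfies $372\,\theta^3\sqrt\ell\le\gamma$, and (II) otherwise. In both cases
\[
h=\theta^2/L,\qquad \tau=3h\theta,\qquad
\sigma_i(u)=\tau\sqrt{u_i}\ \mathbf 1\{u_i>a\}.
\]
Since only second moments are bounded, we replace the exponential in mirror descent by $\varphi(t)=1-t+t^2/2$ (cf.\ \cite{Cat}). The constraint enters through
\[
H(q)=\max_{\lambda\in\G}\Big\{\ip\lambda q-\frac{\|\lambda\|_2^2}{2\alpha}\Big\}
\ \ge\ \|q\|_\G-\frac{M_2^2}{2\alpha}.
\]
This function is convex. Its gradient is the Euclidean projection of $\alpha q$ onto the explicit set $\G$, so it is $\alpha$-Lipschitz.

\begin{algorithm}[t]
\caption{Zero-Order Adaptive Smoothing}\label{alg}
\textbf{Initialization}: $A\gets\alpha\bar A/M$;\ \ $s,\hat s\gets Ax_0$;\ \ $y_i\gets1/d$;\ \ $u_i\gets\max\{a,1/d\}$;\ \ $\chi\gets0$.
\begin{algorithmic}[1]
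\While{$A<\bar A$}
 \While{$y_i>u_i$ for some $i$}\Comment{doubling}
  \State $\chi\gets\chi+u_i/4$;\ \ $u_i\gets2u_i$;\ \ $y_i\gets y_i/2$;\ \ normalize $y$
 \EndWhile
 \State \textbf{if} $\chi>120L$ \textbf{then} stop and report failure
 \State $\sigma\gets\sigma(u)$;\ \ $B\gets\lceil hA\rceil$;\ \ $(s_0,\hat s_0,y_0)\gets(s,\hat s,y)$;\ \ $A_j:=A+j$
 \State For $j\le B$, compute $(Z_j,\hat g_j)$ by \eqref{eq:ghat} at $\bar x_j=(s_0+jy_0)/A_j$\Comment{one round}
 \State $j\gets0$
 \Repeat\Comment{inner steps, no function values}
  \State $j\gets j+1$
  \State $b_j\gets y_{j-1}-y_0$ on $\{i:u_i>a,\ y_{j-1,i}\le4u_i\}$, and $0$ elsewhere
  \State $\zeta_{j,i}\gets(b_1+\dots+b_j)_i/(A_j\sigma_i)$ if $\sigma_i>0$, and $0$ otherwise
  \State $\lambda_j\gets\nabla H(s_{j-1}-\hat s_{j-1})$;\ \ $v_j\gets\argmin_{v\in Q}\ip{-\lambda_j}{v}$
  \State $G_j\gets\omega(\zeta_j,Z_j)\hat g_j+\lambda_j$
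  \State $y_j\propto y_{j-1}\odot\varphi(\eta G_j)$;\ \ $s_j\gets s_{j-1}+y_{j-1}$;\ \ $\hat s_j\gets\hat s_{j-1}+v_j$
 \Until{$j=B$ or $\|\sqrt{y_j}-\sqrt{y_0}\|_2>\theta$}
 \State $(A,s,\hat s)\gets\frac12(A_0+A_j,\ s_0+s_j,\ \hat s_0+\hat s_j)$;\ \ $y\propto\sqrt{y_0\odot y_j}$\Comment{averaging}
 \State \textbf{if} $\|\sqrt{y_j}-\sqrt{y_0}\|_2>\theta$ \textbf{then} $\chi\gets\chi+\theta^2/2$
\EndWhile
\end{algorithmic}
\textbf{Output}: $\hat x=\hat s/A$.
\end{algorithm}

\begin{theorem}\label{th:up}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $\Delta\le\eps^2/(120^2M_2\sqrt d)$. Every run of Algorithm~\ref{alg} makes at most
\[
N=\OO\Big(\min\Big\{\frac{\sqrt{MM_2}}{\eps},\frac{M^2}{\eps^2}\Big\}\ln d\,\ln^2\frac{2M}\eps\Big),
\qquad T=\OO\Big(\frac{M_2^2\ln d}{\eps^2}\Big)
\]
rounds and oracle calls, respectively, and $\OO(M_2^2\eps^{-2}\ln d)$ LMO calls. It reports failure with probability at most $1/2$. Otherwise it returns $\hat x\in Q$, and
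\[
\E[f(\hat x)\mid\text{no failure}]-f^*\le\eps .
\]
\end{theorem}
The proof is in Appendix~\ref{a:up}. Restarting after each failure gives $\E f(\hat x)-f^*\le\eps$, with expected costs at most twice these bounds.

\begin{remark}[Arbitrary sets]\label{r:gen}
Let $Q\subset\R^d$ be any convex compact set of $l_1$-diameter $D$. Suppose that the assumptions hold within distance $\eps/(2M_2)$ of $x_0+B_1^d(D)$. The map $\Pi(y',y'')=x_0+D(y'-y'')$ sends the simplex of $\R^{2d}$ onto this ball. The function $f\circ\Pi$ has constants $DM$ and $\sqrt2DM_2$, and its subgradients lie in the subspace $\{(g,-g)\}$. Intersecting $\G$ with this subspace changes nothing in the proofs. Each $\lambda_j$ then has the form $(\lambda,-\lambda)$, so $v_j$ can be any preimage in the simplex of one LMO answer for $Q$. Hence Theorem~\ref{th:up} holds with $MD$ and $\sqrt2M_2D$ in place of $M$ and $M_2$, and $2d$ in place of $d$.
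\end{remark}

\begin{remark}[Queries near $Q$]\label{r:near}
For $Q\ne S$, Algorithm~\ref{alg} queries near the enclosing simplex, much as \cite{Moles} queries in an enclosing ball. If queries must stay near $Q$, set $\lambda_j=0$ and $v_j=y_{j-1}$, and follow every assignment of $y$ or $y_j$ by the entropic projection onto $Q$. Then $s=\hat s$ and $\bar x_j\in Q$. The projection does not increase $\KL(x_*\|y)$, so the proof gives the same $N$, $T$ and accuracy. We claim no LMO bound for this variant.
\end{remark}

\subsection{Lower bound}
\begin{theorem}\label{th:low}
There are absolute constants $c_1,c_2>0$ such that the following holds. Let $0<\eps\le M\le M_2$, $T\ge1$, $\Lambda=\lceil\ln(100\,T(M/\eps)^4)\rceil$ and $d\ge c_2T^3(M/\eps)^{19}$. Suppose that a randomized method asks for at most $T$ exact function values, anywhere in $\R^d$, in at most $N$ rounds. Suppose that it finds an $\eps$-minimizer on $S$ with probability at least $1/4$ for every convex $f:\R^d\to\R$ with Lipschitz constants $M$ in $l_1$ and $M_2$ in $l_2$. Then
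\[
N+1\ge c_1\min\Big\{\frac{\sqrt{MM_2}}{\eps\sqrt\Lambda},\ \frac{M^2}{\eps^2\Lambda}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{a:low}. One run of Algorithm~\ref{alg} with accuracy $\eps/2$ finds an $\eps$-minimizer with probability at least $1/4$. Its $T$ is logarithmic in $d$. So the two theorems match up to logarithms once $d$ exceeds a fixed polynomial in $M_2/\eps$.

\section{Discussion}\label{s:dis}
The table compares the estimates on the simplex, without logarithmic factors.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Method&Rounds $N$&Oracle calls\\\hline
Smoothing \cite{Gas,Lob}&$d^{1/4}\sqrt{MM_2}/\eps$&$N+M_2^2/\eps^2$ values\\
Ball acceleration \cite{Resque}&$d^{1/3}(M_2/\eps)^{2/3}$&$N+M_2^2/\eps^2$ subgradients\\
Batched mirror descent&$M^2/\eps^2$&$M_2^2/\eps^2$ values\\
Mismatched norms \cite{BGMM,MG,Log}&$M_2/\eps$&$M_2/\eps$ exact subgradients\\
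Algorithm~\ref{alg}&$\min\{\sqrt{MM_2}/\eps,M^2/\eps^2\}$&$M_2^2/\eps^2$ values
\end{tabular}
\end{center}
For $M=M_2=1$, stochastic function values in batches of size about $1/\eps$ give the same number of rounds as exact subgradients. For $M=1$ and $M_2=1/\eps$, both earlier dimension-free estimates give $\eps^{-2}$ rounds, whereas the true order is $\eps^{-3/2}$. In low dimension the dimension-dependent methods can be better.

The other two estimates of Theorem~\ref{th:up} are optimal up to the factor $\ln d$. We recall the standard arguments, for $\eps\le M/6$ and $d\ge M_2^2/\eps^2$.

For function values, as in \cite{DJWW}, let $f(x,\xi)=\ip\xi x$. Here $\xi$ is Gaussian with covariance $M_2^2I/(2d)$, and its mean is $-4\eps$ in one unknown coordinate $i$ and zero elsewhere. An $\eps$-minimizer identifies $i$. A pair of values reveals a projection of $\xi$ of rank at most two. Averaged over $i$, it adds at most $32\eps^2/M_2^2$ to the divergence of the zero-mean transcript from the true one. Pinsker's inequality gives $T=\Omega(M_2^2/\eps^2)$.

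For LMO calls, as in \cite{Lan}, let $f=\|\cdot\|_\G$. Then $f^*\le M_2/\sqrt d\le\eps$, while $f\ge\min\{M,M_2/\sqrt k\}$ at every $k$-sparse point of $S$. A method that starts at a vertex and outputs a convex combination of it and the vertices returned by the LMO thus needs $\Omega(M_2^2/\eps^2)$ calls.

Our admissible noise level has the order stated in \cite{Lob}. We do not claim that it is optimal on the simplex.

\section{Conclusion}\label{s:con}
On the high-dimensional simplex, a non-smooth convex problem takes $\min\{\sqrt{MM_2}/\eps,M^2/\eps^2\}$ rounds of function values, up to logarithms. One projection-free method attains this together with nearly optimal numbers of function values and linear minimizations. The exact logarithmic factors remain open, as does the analogous question for $l_p$-balls with $1<p<2$.

\appendix
\section{Proof of Theorem~\ref{th:up}}\label{a:up}
Under both choices in \eqref{eq:par} we have $a\le1$, $h\le1/600$ and $h\bar A=\theta^2/\gamma^2\ge1$. Throughout a run, $y>0$, $s/A\in S$ and $\hat s/A\in Q$. A capacity is doubled only when it is below $1$, so $a\le u_i\le2$. Under (II) no doubling occurs and $\sigma=0$. Also, $A\le\bar A+\lceil h\bar A\rceil/2\le1.01\bar A$ at all times.

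\medskip\noindent\textbf{Rounds and oracle calls.}
Call a round \emph{short} if it ends with $\|\sqrt{y_j}-\sqrt{y_0}\|_2>\theta$. Such a round adds $\theta^2/2$ to $\chi$, and queries are made only when $\chi\le120L$. So there are at most $240/h+1$ short rounds. Each has $B\le2h\bar A$, so together they use $\OO(\bar A)$ oracle calls.

Any other round adds $B/2\ge hA/2$ to $A$. There are at most $3\ell/h+1$ of these, and they also use $\OO(\bar A)$ calls. Each LMO call adds $1/2$ to $A$, so there are $\OO(\bar A)$ LMO calls. Note that $\bar A=\OO(M_2^2\eps^{-2}\ln d)$.

We have shown that $N=\OO(L\ell/\theta^2)$. The test for choice (I) is equivalent to $C\ell\sqrt{MM_2}/\alpha\le M^2/\alpha^2$, with $C=372^2/125$. In either case, therefore, $\theta^{-2}=\OO(\ell\min\{\sqrt{MM_2}/\alpha,M^2/\alpha^2\})$. This gives the stated bound on $N$.

\medskip\noindent\textbf{Validity of the reweighting.}
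\begin{lemma}\label{l:valid}
In every round $\|\sigma\|_2\le\gamma/(4\sqrt\ell)$. At every inner step $\|\zeta_j\|_2\le1$, and $r_j:=y_{j-1}-y_0-b_j$ satisfies $\|r_j\|_\G\le4\alpha$.
\end{lemma}
\begin{proof}
Put $t=\sqrt{y_{j-1}}-\sqrt{y_0}$. By the stopping rule, $\|t\|_2\le\theta$. Under (II), $\sigma=\zeta_j=b_j=0$ and $\|r_j\|_\G\le M\|y_{j-1}-y_0\|_1\le2M\theta=2\alpha$.

Consider (I). Initially $\sum_{u_i>a}u_i\le1$. A capacity that has been doubled equals twice its last increment, and all increments sum to at most $4\chi$. Hence $\sum_{u_i>a}u_i\le1+8\chi\le961L$, and
\[
\|\sigma\|_2\le31\tau\sqrt L\le93\theta^3\le\gamma/(4\sqrt\ell).
\]
After the doubling loop we have $y_0\le u$. Consequently
\[
|y_{j-1,i}-y_{0,i}|=|t_i|\big(\sqrt{y_{j-1,i}}+\sqrt{y_{0,i}}\big)\le
\begin{cases}3\sqrt{u_i}\,|t_i|,&y_{j-1,i}\le4u_i,\\ 3t_i^2,&y_{j-1,i}>4u_i.\end{cases}
\]
The first case shows that the vector $(b_{j,i}/\sigma_i)_{\sigma_i>0}$ has $l_2$-norm at most $3\theta/\tau=1/h$. Since $b_1=0$ and $j-1\le hA_0$, we get $\|\zeta_j\|_2\le1$.

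The part of $r_j$ on coordinates with $y_{j-1,i}>4u_i$ has $l_1$-norm at most $3\theta^2$. The rest is supported on coordinates with $u_i=a$ and has $l_2$-norm at most $3\theta\sqrt a=3\gamma$. Thus $\|r_j\|_\G\le3M\theta^2+3M_2\gamma\le4\alpha$.\qed
\end{proof}

\noindent\textbf{The potential.}
We show that the following quantity does not increase in expectation:
\begin{align*}
V={}&A\big(F_{\sigma(u)}(s/A)-f^*-51\alpha\big)+H(s-\hat s)\\
&+\frac1\eta\Big(\KL(x_*\|y)+\sum_ix_{*,i}\ln\frac2{u_i}+\chi\Big).
\end{align*}

\emph{Doubling.} This occurs only under (I). Let $y_i>u_i$ be the values before the operation. The divergence changes by $x_{*,i}\ln2+\ln(1-y_i/2)$, the sum changes by $-x_{*,i}\ln2$, and $\chi$ changes by $u_i/4$. So the second line of $V$ decreases by at least $u_i/(4\eta)$. The scale $\sigma_i$ grows by at most $\tau\sqrt{2u_i}\le\tau u_i\sqrt{2/a}$. By Lemma~\ref{l:F} and $A<\bar A$, the first line grows by at most
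\[
\bar AM\tau u_i\sqrt{2/a}=\frac{u_i}\eta\cdot\frac{3\sqrt2\,MM_2\theta^4}{\alpha^2}
=\frac{3\sqrt2}{25}\cdot\frac{u_i}\eta<\frac{u_i}{4\eta}.
\]
Hence $V$ decreases.

\emph{Inner steps.} Fix a round, condition on the state at its start, and write $F=F_\sigma$. Let $V_j$ be the potential at $(A_j,s_j,\hat s_j,y_j)$, with $u$ and $\chi$ fixed. Put $\tilde x_0=s_0/A_0$ and
\[
\tilde x_j=\bar x_j+\sigma\odot\zeta_j=\frac{s_j-(r_1+\dots+r_j)}{A_j}.
\]
Let $\tilde V_j$ be $V_j$ with $F(s_j/A_j)$ replaced by $F(\tilde x_j)$. By Lemma~\ref{l:valid},
\begin{equation}\label{eq:tilde}
\tilde V_0=V_0,\qquad V_j\le\tilde V_j+4\alpha j .
\end{equation}
We bound the three parts of $\tilde V_j-\tilde V_{j-1}$.

First, $A_{j-1}(\tilde x_j-\tilde x_{j-1})=y_{j-1}-r_j-\tilde x_j$. Using the tangent plane of $F$ at $\tilde x_j$ twice, and then Lemmas~\ref{l:F} and~\ref{l:valid}, we obtain
\begin{align}
A_jF(\tilde x_j)-A_{j-1}F(\tilde x_{j-1})
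&\le F(\tilde x_j)+\ip{\nabla F(\tilde x_j)}{y_{j-1}-r_j-\tilde x_j}\notag\\
&\le F(x_*)+\ip{\nabla F(\tilde x_j)}{y_{j-1}-r_j-x_*}\notag\\
&\le f^*+6\alpha+\ip{\nabla F(\tilde x_j)}{y_{j-1}-x_*}.\label{eq:1}
\end{align}
Second, $\|y_{j-1}-v_j\|_2^2\le2$ and $\ip{\lambda_j}{v_j}\ge\ip{\lambda_j}{x_*}$. Smoothness of $H$ gives
\begin{equation}\label{eq:2}
H(s_j-\hat s_j)-H(s_{j-1}-\hat s_{j-1})\le\ip{\lambda_j}{y_{j-1}-x_*}+\alpha .
\end{equation}
Third, $\ln\varphi(t)\ge-t-t^2/2$ for all real $t$. Indeed, $\varphi(t)\ge\exp(-t)$ for $t\ge0$, and $\varphi(t)\ge1+|t|$ for $t<0$. Applying $\ln z\le z-1$ to the normalizing constant, we get
\begin{equation}\label{eq:3}
\frac{\KL(x_*\|y_j)-\KL(x_*\|y_{j-1})}\eta\le
\ip{G_j}{x_*-y_{j-1}}+\frac\eta2\ip{x_*+y_{j-1}}{G_j\odot G_j}.
\end{equation}

The point $\bar x_j$ is fixed at the start of the round. The vectors $y_{j-1},\zeta_j,\lambda_j$, and the event that step $j$ is executed, depend only on samples with indices below $j$. So Lemma~\ref{l:w} applies conditionally on those samples. It shows that the three linear terms in \eqref{eq:1}--\eqref{eq:3} have a sum with conditional mean at most $2\alpha\|y_{j-1}-x_*\|_1\le4\alpha$. It also bounds the conditional second moment of each $G_{j,i}$ by $(5M_2+M)^2\le36M_2^2$. Hence the last term in \eqref{eq:3} has conditional mean at most $36\alpha$. In total, $\tilde V_j-\tilde V_{j-1}$ has conditional mean at most
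\[
(6+1+4+36-51)\alpha=-4\alpha .
\]
The last index $J\le B$ of the round is a stopping time. Optional stopping and \eqref{eq:tilde} give $\E V_J\le V_0$.

\emph{Averaging.} The first line of $V$ is jointly convex in $(A,s,\hat s)$, because $AF(s/A)$ is the perspective of a convex function. For the new $y$,
\[
\KL(x_*\|y)=\tfrac12\KL(x_*\|y_0)+\tfrac12\KL(x_*\|y_J)
+\ln\Big(1-\tfrac12\|\sqrt{y_J}-\sqrt{y_0}\|_2^2\Big).
\]
The last term is nonpositive. In a short round it is at most $-\theta^2/2$, which pays for the increase of $\chi$. So the new potential is at most $(V_0+V_J)/2$.

\medskip\noindent\textbf{Accuracy.}
A run has a bounded number of operations, so $\E V_{\rm end}\le V_{\rm init}$. Initially $H=0$, and $F_\sigma(x_0)-f^*\le2M+2\alpha$, since the bound on $\|\sigma\|_2$ also holds for the initial capacities. Therefore
\[
V_{\rm init}\le2M\cdot\frac{\alpha\bar A}M+\frac{2L}\eta=4\alpha\bar A .
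\]
At the end, whether or not the run fails,
\[
AF_\sigma(s/A)+H(s-\hat s)\ge Af(s/A)+\|s-\hat s\|_\G-\frac{M_2^2}{2\alpha}
\ge Af(\hat s/A)-\frac{\alpha\bar A}2 .
\]
The divergence and the sum in $V$ are nonnegative, and $A\le1.01\bar A$. Hence
\[
\E\Big[A\big(f(\hat s/A)-f^*\big)+\frac\chi\eta\Big]\le60\alpha\bar A=\frac{60L}\eta .
\]
Both terms on the left are nonnegative. Markov's inequality gives $\PP(\chi>120L)\le1/2$. If the run does not fail, then $A\ge\bar A$. So the conditional expected error is at most $120\alpha=\eps$.\qed

\section{Proof of Theorem~\ref{th:low}}\label{a:low}
Let $\mu=M/(69\sqrt\Lambda)$. If $\mu<5\eps$, the claim is trivial for $c_1\le345^{-2}$. Otherwise define the positive integers
\[
k=\Big\lfloor\min\Big\{\frac{M_2}M,\Big(\frac\mu{5\eps}\Big)^2\Big\}\Big\rfloor,\qquad
m=\Big\lfloor\frac{\mu}{5\eps\sqrt k}\Big\rfloor,\qquad n=512k^2\Lambda .
\]
Since $mk\ge\mu\sqrt k/(10\eps)$, it suffices to prove $N+1>mk$. We build a function that takes $k$ rounds, and then hide $m$ copies of it so that they must be solved in order.

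\medskip\noindent\textbf{One chain.}
Let $w_1,\dots,w_k$ be independent and uniform in $\{\pm1\}^n$. Put $\varrho=\sqrt{32\Lambda}$ and $R_j=(k+1-j)\varrho$. Then $R_j\le\sqrt n/4$, so
\begin{equation}\label{eq:own}
\|g-w_j\|_2\le R_j\quad\Longrightarrow\quad\ip g{w_j}\ge3n/4 .
\end{equation}
With the convention $\max\emptyset=-\infty$, define
\begin{align*}
P_t&=\{g\in[-1,1]^n:\ \ip g{w_j}\ge-n/(4k)\ \text{for all }j\le t\},\\
\Gamma_t(z)&=\max\{\ip gz:\ g\in P_t,\ \|g-w_j\|_2\le R_j\ \text{for some }j\le t\}.
\end{align*}
We use two facts about a uniform $w\in\{\pm1\}^n$. For fixed $g\in[-1,1]^n$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\PP\big(\ip gw<-n/(4k)\big)\le\exp(-n/(32k^2))\le e^{-\Lambda}.
\end{equation}
For nonempty $W\subseteq\{\pm1\}^n$, Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Tal} gives, for the Euclidean distance,
\begin{equation}\label{eq:tal}
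\PP(w\in W)\ \PP\big(\operatorname{dist}(w,\operatorname{conv}W)>\varrho\big)
\le\exp(-\varrho^2/16)=e^{-2\Lambda}.
\end{equation}

\begin{lemma}\label{l:chain}
Fix $1\le t\le k$, the vectors $w_1,\dots,w_{t-1}$, and $z\in\R^n$. With probability at least $1-7ke^{-\Lambda}$ over $w_t,\dots,w_k$, we have $\Gamma_k(z)=\Gamma_t(z)\ge0$.
\end{lemma}
\begin{proof}
Let $\psi(w,R)=\max\{\ip gz:g\in P_{t-1},\ \|g-w\|_2\le R\}$. By \eqref{eq:own}, $\Gamma_t(z)\ge\psi(w_t,R_t)$. For real $\beta$, the set $\{w\in\R^n:\psi(w,R)\ge\beta\}$ is the closed $R$-neighbourhood of the convex set $\{g\in P_{t-1}:\ip gz\ge\beta\}$. Therefore
\begin{equation}\label{eq:blow}
\psi(\cdot,R)\ge\beta\text{ on }W,\quad\operatorname{dist}(w,\operatorname{conv}W)\le\varrho
\quad\Longrightarrow\quad\psi(w,R+\varrho)\ge\beta .
\end{equation}

\emph{Nonnegativity.} By symmetry and \eqref{eq:hoef}, the set $W=\{w\in\{\pm1\}^n:\psi(w,0)\ge0\}$ has measure at least $1/2-ke^{-\Lambda}\ge1/4$. Since $R_t\ge\varrho$, \eqref{eq:tal} and \eqref{eq:blow} give $\psi(w_t,R_t)\ge0$, except with probability $4e^{-2\Lambda}$.

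\emph{The inequality $\Gamma_k\le\Gamma_t$.} Fix $j>t$ and let $W=\{w\in\{\pm1\}^n:\psi(w,R_j)\ge\psi(w_j,R_j)\}$. The measure of $W$ is the upper tail probability of a random variable evaluated at its own value. It is therefore below $e^{-\Lambda}$ with probability at most $e^{-\Lambda}$. The vector $w_t$ is independent of $w_j$, and $R_t\ge R_j+\varrho$. So \eqref{eq:tal} and \eqref{eq:blow} give $\psi(w_j,R_j)\le\psi(w_t,R_t)$, except with total probability $2e^{-\Lambda}$. (The inequality is trivial if its left side is $-\infty$.) Suppose that it holds for all $j>t$. Since $P_k\subseteq P_t\subseteq P_{t-1}$, each ball then contributes at most $\Gamma_t(z)$ to $\Gamma_k(z)$.

\emph{The inequality $\Gamma_k\ge\Gamma_t$.} Given $w_1,\dots,w_t$ with $\Gamma_t(z)$ finite, fix a maximizer $g$. By \eqref{eq:hoef}, $g\in P_k$ except with probability $ke^{-\Lambda}$.

A union bound finishes the proof.\qed
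\end{proof}

\noindent\textbf{Hiding $m$ chains.}
Let $\kappa=1/(5m^2\sqrt k)$, $\nu=\lceil mne^{2\Lambda}/\kappa^2\rceil$ and $d'=mn\nu$. Split the coordinates of $\R^{d'}$ into $m$ groups, each made of $n$ blocks of size $\nu$. Choose one hidden coordinate in each block, uniformly and independently. Let $x^{(i)}\in\R^n$ consist of the hidden coordinates of $x$ in group $i$. Take independent chains $\Gamma^{(1)},\dots,\Gamma^{(m)}$ and set
\[
\Phi(x)=\max_{i\le m}\Big\{\Gamma_k^{(i)}(x^{(i)})+(m-i)\kappa\|x\|_2\Big\}.
\]
Since $m\sqrt k\le M/\eps$, we have $d'=\OO(m^6k^5\Lambda^2e^{2\Lambda})=\OO(T^3(M/\eps)^{19})$. Thus $d\ge2d'$ for a suitable $c_2$. The instance is $f(x)=\mu\Phi(x'-x'')$, where $x'$ and $x''$ are the first and the next $d'$ coordinates of $x\in\R^d$.

Call the instance \emph{regular} if $|\ip{w_j}{w_{j'}}|\le n/(4k)$ for all $j\ne j'$ within each chain. By \eqref{eq:hoef}, this fails with probability at most $mk^2e^{-\Lambda}\le0.01$. In a regular instance $w_j\in P_k$, so $f$ is finite and convex. Its Lipschitz constant in $l_1$ is at most $\mu(1+m\kappa)\le M$. Its Lipschitz constant in $l_2$ is at most $\sqrt2\mu(\sqrt n+1)\le3\mu\sqrt n\le kM\le M_2$.

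\medskip\noindent\textbf{The optimal value.}
For one chain of a regular instance, let $\bar w=w_1+\dots+w_k$. By \eqref{eq:own} and the definition of $P_k$, every $g$ admissible in $\Gamma_k$ satisfies $\ip g{\bar w}\ge3n/4-n/4=n/2$. Regularity gives $\|\bar w\|_2^2\le5kn/4$, so $\|\bar w\|_1\le n\sqrt{5k}/2$. Hence
\[
\Gamma_k\Big(-\frac{\bar w}{m\|\bar w\|_1}\Big)\le-\frac1{m\sqrt{5k}} .
\]
Place these $m$ vectors on the hidden coordinates, with zeros elsewhere. The result has $l_1$-norm $1$, so it equals $x'-x''$ for some $x\in S$. Therefore
\begin{equation}\label{eq:opt}
\min_Sf\le\mu\Big(-\frac1{m\sqrt{5k}}+\frac1{5m\sqrt k}\Big)<-\frac{\mu}{5m\sqrt k}\le-\eps .
\end{equation}

\noindent\textbf{One link per round.}
For $r=(i-1)k+t$ with $1\le i\le m$ and $1\le t\le k$, define $\Phi_r$ from $\Phi$ by deleting the groups after $i$ and replacing $\Gamma_k^{(i)}$ by $\Gamma_t^{(i)}$. Condition on the hidden coordinates of groups $1,\dots,i$, on the earlier chains, and on the first $t-1$ vectors of chain $i$. We claim that for every fixed $x$,
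\begin{equation}\label{eq:one}
\Phi(x)=\Phi_r(x)\ge0\quad\text{with probability at least }1-8ke^{-\Lambda}.
\end{equation}
Lemma~\ref{l:chain} gives $\Gamma^{(i)}_k(x^{(i)})=\Gamma^{(i)}_t(x^{(i)})\ge0$, except with probability $7ke^{-\Lambda}$. The $i$-th term of $\Phi$ is then at least $(m-i)\kappa\|x\|_2$. Moreover,
\[
\E\sum_{i'>i}\|x^{(i')}\|_1\le\frac{\|x\|_1}\nu\le\sqrt{\frac{mn}\nu}\,\|x\|_2\le e^{-\Lambda}\kappa\|x\|_2 .
\]
We always have $\Gamma_k(z)\le\|z\|_1$. By Markov's inequality, all later terms are thus at most $(m-i)\kappa\|x\|_2$, except with probability $e^{-\Lambda}$. This proves \eqref{eq:one}.

Now suppose that $N+1\le mk$. Treat the output of the method as a query in round $N+1$. We may assume that the method respects its budgets whatever answers it receives. Fix its random seed and simulate it, answering round $r$ with $\mu\Phi_r(x'-x'')$, or with $0$ if this value is $-\infty$. The simulated queries of round $r$ depend only on the data on which we conditioned in \eqref{eq:one}. There are at most $T+1$ queries. So $\Phi=\Phi_r\ge0$ at all of them, except with probability $8k(T+1)e^{-\Lambda}\le0.16$.

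On this event, if the instance is regular, induction on $r$ shows that the simulated run is the true run on $f$. Its output has $f\ge0$, so by \eqref{eq:opt} it is not an $\eps$-minimizer. The success probability on a random regular instance is therefore at most $0.16/0.99<1/4$. This contradicts the hypothesis, and so $N+1>mk$.\qed

\end{document}
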